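\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}_3}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lam}{\underline{\lambda}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vex}{vex}

\begin{document}

\title{A Short Stability Proof, with a Corrected Statement, for the Nonlinear Explicit Stochastic Attitude Filter on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashim, Brown and McIsaac stated that the errors of their explicit stochastic attitude filter on $\SO$ become arbitrarily small in probability and are semi-globally uniformly ultimately bounded in mean square. We derive their Lyapunov estimate, with different constants and for all positive gains, without computing the Hessian of the potential. The estimate holds until the attitude error reaches a half-turn, where the filter is undefined. A second short argument controls the Rodrigues error vector itself when the correction gain is large. It gives a mean-square bound for all time if the weighted reference matrix is the identity, and a high-probability bound on any prescribed finite horizon otherwise. The original statement is false as worded. For every other reference matrix there is a noise model that produces a half-turn with positive probability whatever the gains. Moreover, the covariance error need not become small.
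\end{abstract}

\section{Introduction}

An attitude filter recovers the orientation of a rigid body by combining a rate gyro with body-frame observations of known directions. Inexpensive gyros are biased and noisy, so a stability guarantee has to account for both effects.

Kalman-type solutions are surveyed in \cite{crassidis}. Deterministic filters posed on $\SO$ include the complementary filter of Mahony, Hamel and Pflimlin \cite{mahony}. Grip \emph{et al.} \cite{grip} obtained semi-global stability by keeping the bias estimate bounded. Berkane and Tayebi \cite{berkane} showed that the Rodrigues error of the noise-free complementary filter obeys a linear equation, and used this coordinate to study state-dependent gains and bounded disturbances.

Hashim, Brown and McIsaac treated Brownian gyro noise in \cite{ito}, and in \cite{source} gave a filter driven directly by vector measurements. Theorem 1 of \cite{source} asserts that the errors in the Rodrigues vector, the bias and the covariance bound are 1) arbitrarily small in probability and 2) semi-globally uniformly ultimately bounded (SGUUB) in mean square. Its proof expands the Hessian of a potential $V$ in Rodrigues coordinates, estimates the resulting traces, and reads both assertions from an inequality of the form
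\begin{equation}
\E[V(t)]\le V(0)\exp(-c_1t)+c_2/c_1. \label{eq:source}
\end{equation}
Later papers \cite{systematic,neural} use lighter calculations based on a scalar error equation, but they concern different filters. We know of no other proof for the filter of \cite{source}.

Our proof keeps the potential of \cite{source} and its cancellation of the adaptive terms. It replaces the Hessian calculation by derivatives along one-parameter subgroups, which are bounded at sight. The dissipation comes from a single identity, $\tilde\rho^\top\Phi=2e$, between the Rodrigues error, the innovation and the attitude cost. This identity is implicit in the formulas of \cite{berkane,source} and is proved here from the definitions. It also allows $\|\tilde\rho\|^2$ to serve as a potential, in the spirit of \cite{berkane,grip}.

We do not prove the theorem in its original wording, because that wording is false. The potential $V$ stays bounded as $\|\tilde\rho\|\to\infty$, so it neither excludes finite escape nor bounds a moment of $\tilde\rho$. It also measures the parameter errors only after division by $\sqrt\gamma$, where $\gamma$ is the adaptation gain. We prove the following.
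\begin{enumerate}
\item For all positive gains, an estimate of the form \eqref{eq:source} holds as long as the filter is defined.
\item For large gains, $\tilde\rho$ and the parameter errors divided by $\sqrt\gamma$ are arbitrarily small in probability on any prescribed finite horizon, after a short transient.
\item If the weighted reference matrix is the identity and the gains are large, the horizon may be infinite and the unscaled errors are SGUUB in mean square.
\end{enumerate}
Two counterexamples show that the finite horizon cannot be removed for any other reference matrix, and that the scaling of the covariance error cannot be removed for any reference matrix.

Section \ref{sec:not} fixes notation, and Section \ref{sec:prob} gives the model and three lemmas. Section \ref{sec:main} contains the filter, the theorem and its proof. Section \ref{sec:ex} gives the counterexamples, on which that proof does not depend, and Section \ref{sec:con} concludes.

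\section{Math Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\E[f;A]$ for the expectation of $f$ restricted to the event $A$. The matrix $[x]_\times$ is defined by $[x]_\times y=x\times y$, the map $\vex$ is the inverse of $[\cdot]_\times$, and $\mathcal P_a(A)=\frac12(A-A^\top)$.

The rotation through $\theta\in[0,\pi)$ about a unit axis $a$ is
\begin{equation}
R=\I+\sin\theta\,[a]_\times+(1-\cos\theta)(aa^\top-\I). \label{eq:axis}
\end{equation}
Its Rodrigues vector is $\rho=\tan(\theta/2)a$, and
\begin{equation}
1+\Tr R=4/(1+\|\rho\|^2). \label{eq:trace}
\end{equation}
Thus $\|\rho\|\to\infty$ as $R$ approaches a half-turn. The equation $\dot R=R[v]_\times$ is equivalent to $\dot\rho=G(\rho)v$, where \cite{shuster}
\[
G(\rho)v=\tfrac12\big(v+\rho\times v+(\rho^\top v)\rho\big).
\]
For a fixed $v\in\R^3$ and a smooth function $f$ of the rotation, put
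\[
X_vf=\frac{d}{dt}\Big|_{t=0}f\big(R\exp(t[v]_\times)\big)=f_\rho^\top Gv .
\]
Direct expansion gives
\begin{align}
\Tr\{A[v]_\times\}&=-2\vex(\mathcal P_a(A))^\top v, \label{eq:id1}\\
2\rho^\top Gv&=(1+\|\rho\|^2)\rho^\top v, \label{eq:id2}\\
4\|Gv\|^2&=(1+\|\rho\|^2)\big(\|v\|^2+(\rho^\top v)^2\big). \label{eq:id3}
\end{align}

\section{Problem Formulation}\label{sec:prob}

We use the model analyzed in \cite{source}. The attitude satisfies $\dot R=R[\Omega]_\times$. Known unit vectors $\upsilon_i^{\mathcal I}$ are observed without noise as $\upsilon_i^{\mathcal B}=R^\top\upsilon_i^{\mathcal I}$. For weights $s_i>0$ with sum $3$, the weighted reference matrix
\[
M=\sum_i s_i\upsilon_i^{\mathcal I}(\upsilon_i^{\mathcal I})^\top
\]
has trace $3$ and is assumed nonsingular. Two non-collinear vectors and their normalized cross product suffice. Then $\bar M=3\I-M$ is positive definite, and $\lam$ denotes its least eigenvalue.

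The gyro output is $\Omega_m=\Omega+b+\Q\,d\beta/dt$. Here $b$ is constant, $\beta$ is a standard Brownian motion in $\R^3$, and $\Q(t)$ is a bounded measurable diagonal matrix. Set
\[
\sigma_i=\sup_t\Q_{i,i}^2(t),\qquad \nu(t)=\Tr\Q^2(t)\le\bar\sigma:=\sum_i\sigma_i .
\]
Given estimates $\hat R,\hat b,\hat\sigma$, let $\tilde R=R\hat R^\top$, $\tilde b=b-\hat b$ and $\tilde\sigma=\sigma-\hat\sigma$. Let $\tilde\rho$ be the Rodrigues vector of $\tilde R$, and put $Y=(\tilde\rho,\tilde b,\tilde\sigma)$. For a correction term $W$, the estimate and the error evolve by \cite[Eqs. (34), (39)]{source}
\begin{align}
\dot{\hat R}&=\hat R[\Omega_m-\hat b]_\times+[W]_\times\hat R, \label{eq:Rhat}\\
d\tilde\rho&=-G(\tilde\rho)\big(u\,dt+\hat R\Q\,d\beta\big),\quad u=\hat R\tilde b+W. \label{eq:sde}
\end{align}
As in \cite{source}, equation \eqref{eq:sde} is read in the It\^o sense and carries the noise, while $\Omega_m$ enters \eqref{eq:Rhat} as a given input. We take this input to be measurable and locally bounded. Initial states are deterministic.

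The filter is built from
\begin{align*}
e&=\tfrac14\Tr\{M(\I-\tilde R)\},& \Phi&=\vex(\mathcal P_a(M\tilde R)),\\
\Upsilon&=\Tr\tilde R,& \Psi&=\frac{\Phi}{\lam(1+\Upsilon)} .
\end{align*}
All four can be computed from $M\tilde R=\sum_is_i\upsilon_i^{\mathcal I}(\hat R\upsilon_i^{\mathcal B})^\top$. The cost $e$ is written $\|M^{\mathcal I}\tilde R\|_I$ in \cite{source}.

\begin{lem}\label{lem:geo}
For all $\tilde\rho,v\in\R^3$,
\begin{gather}
X_ve=\tfrac12\Phi^\top v,\qquad |X_v^2e|\le\tfrac34\|v\|^2, \label{eq:der}\\
\|\Phi\|^2\le6e\le9, \label{eq:size}\\
\tilde\rho^\top\Phi=2e=\frac{\tilde\rho^\top\bar M\tilde\rho}{1+\|\tilde\rho\|^2},\qquad
\tilde\rho^\top\Psi\ge\tfrac14\|\tilde\rho\|^2. \label{eq:key}
\end{gather}
\end{lem}
\noindent The proof is in Appendix A.

\begin{defn}
The error $Y$ is SGUUB in mean square if, for each compact set of initial states, there are gains and constants $c,T$ such that every solution starting in that set is almost surely defined for all time and satisfies $\E\|Y(t)\|^2\le c$ for $t\ge T$.
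\end{defn}

\begin{defn}
For a smooth function $f$ of the state, $\LL f$ is the coefficient of $dt$ in its It\^o differential.
\end{defn}

\begin{lem}\label{lem:gen}
Let $w_1,w_2,w_3$ be the columns of $\hat R\Q$, so that $\sum_j\|w_j\|^2=\nu$. For a smooth function $f$ of $\tilde\rho$,
\[
\LL f=-X_uf+\frac12\sum_j\big(X_{w_j}^2f-(\tilde\rho^\top w_j)X_{w_j}f\big).
\]
\end{lem}
\begin{proof}
Fix $v$ and put $y=G(\rho)v$. Adding
\begin{align*}
2\,y\times v&=(\rho^\top v)(v+\rho\times v)-\|v\|^2\rho,\\
2(y^\top v)\rho&=\|v\|^2\rho+(\rho^\top v)^2\rho
\end{align*}
gives $y\times v+(y^\top v)\rho=(\rho^\top v)y$. Therefore
\[
X_vy=\tfrac12\big(y\times v+(y^\top v)\rho+(\rho^\top v)y\big)=(\rho^\top v)y,
\]
and $X_v^2f=y^\top f_{\rho\rho}y+(\rho^\top v)X_vf$. Substitute this into It\^o's formula for \eqref{eq:sde}.
\end{proof}

The last lemma is the standard stopping argument \cite{khas}.

\begin{lem}\label{lem:stop}
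Let the solution exist up to and including a stopping time $\tau$. Suppose that $f\ge0$ is smooth and $\LL f\le-cf+\ell(t)$ before $\tau$, where $c>0$ and $\ell\ge0$ is bounded and deterministic. Then
\begin{align*}
\E[f(t);t<\tau]&\le f(0)\exp(-ct)+\int_0^t\exp(c(s-t))\ell(s)\,ds,\\
\E[f(t\wedge\tau)]&\le f(0)+\int_0^t\ell(s)\,ds.
\end{align*}
\end{lem}
\begin{proof}
For $\alpha=c$ and for $\alpha=0$, the process $\exp(\alpha t)f(t)-\int_0^t\exp(\alpha s)\ell(s)\,ds$, stopped at $\tau$, is a local supermartingale. It is bounded below on bounded time intervals, so it is a supermartingale by Fatou's lemma. Take expectations.
\end{proof}

\section{Nonlinear Stochastic Filter on $\SO$}\label{sec:main}

Let $k_w,\varepsilon,k_b,k_\sigma,\gamma$ be positive gains. Put $k=k_w/\varepsilon$ and
\begin{gather*}
\kappa=k\big(1+\lam^2(1+\Upsilon)^2\big),\qquad D=\hat R\diag(\hat\sigma)\hat R^\top,\\
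h=\diag(\hat R^\top\Phi)\hat R^\top\Psi .
\end{gather*}
In this notation the filter of \cite[Eqs. (34)--(37)]{source} consists of \eqref{eq:Rhat} and
\begin{align}
\dot{\hat b}&=-\gamma(e\hat R^\top\Phi+k_b\hat b), \label{eq:b}\\
\dot{\hat\sigma}&=\gamma(eh-k_\sigma\hat\sigma), \label{eq:s}\\
W&=\kappa\Psi+D\Psi. \label{eq:W}
\end{align}
Note that $\kappa\ge k$, that $h$ has non-negative entries, and that $\Phi^\top D\Psi=h^\top\hat\sigma$.

The coefficients are smooth in the state, so there is a unique maximal solution. Let $\tau_L$ be the first time at which $\|\tilde\rho\|\ge L$. The leakage terms, a device from robust adaptive control \cite{ioannou}, make \eqref{eq:b} and \eqref{eq:s} stable linear equations in $\hat b$ and $\hat\sigma$. Variation of constants and \eqref{eq:size} give, before $\tau_L$,
\begin{equation}
\begin{aligned}
\|\tilde b\|&\le B:=\|b\|+\|\hat b(0)\|+\frac{9}{2k_b},\\
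\|\hat\sigma\|&\le S_L:=\|\hat\sigma(0)\|+\frac1{k_\sigma}\sup_{\|\tilde\rho\|\le L}e\|\Phi\|\|\Psi\| .
\end{aligned}\label{eq:path}
\end{equation}
Hence the lifetime of the solution is $\zeta=\lim_{L\to\infty}\tau_L$. The filter divides by zero at a half-turn, and we do not continue it beyond $\zeta$.

The potential of \cite{source} and the correspondingly scaled error are
\[
V=e^2+\frac{\|\tilde b\|^2+\|\tilde\sigma\|^2}{2\gamma},\qquad
Y_\gamma=\Big(\tilde\rho,\frac{\tilde b}{\sqrt\gamma},\frac{\tilde\sigma}{\sqrt\gamma}\Big).
\]

\begin{thm}\label{thm:main}
Let $M$ be nonsingular and $\tilde\rho(0)\in\R^3$. The solution of \eqref{eq:Rhat}, \eqref{eq:sde} and \eqref{eq:b}--\eqref{eq:W} has the following properties.

\emph{(i)} For all positive gains and all $t\ge0$,
\begin{equation}
\E[V(t);t<\zeta]\le V(0)\exp(-c_1t)+c_2/c_1, \label{eq:V}
\end{equation}
where
\begin{align*}
c_1&=\min\{k/4,\ \gamma k_b,\ \gamma k_\sigma\},\\
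c_2&=16\bar\sigma^2/k+\tfrac12k_b\|b\|^2+\tfrac12k_\sigma\|\sigma\|^2 .
\end{align*}
For fixed $k_b,k_\sigma$, the ratio $c_2/c_1$ tends to $0$ as $k,\gamma\to\infty$.

\emph{(ii)} Fix $k_b,k_\sigma$ and a compact set $\Lambda$ of initial states. There is a constant $C$, and for each $L>\max_\Lambda\|\tilde\rho(0)\|$ a threshold $k_L$, such that
\begin{align}
\E[\|\tilde\rho(t)\|^2;t<\tau_L]&\le\|\tilde\rho(0)\|^2\exp(-kt/8)+8C/k, \label{eq:rho}\\
\Pb\{\tau_L\le t\}&\le(\|\tilde\rho(0)\|^2+Ct)/L^2 \label{eq:exit}
\end{align}
for all $k\ge k_L$, $\gamma>0$, $t\ge0$ and initial states in $\Lambda$. Consequently, given $0<\delta<T<\infty$, all sufficiently large $k$ and $\gamma$ satisfy
\begin{equation}
\Pb\{t<\zeta,\ \|Y_\gamma(t)\|\le\delta\}\ge1-\delta,\qquad \delta\le t<T. \label{eq:reg}
\end{equation}

\emph{(iii)} If $M=\I$, the threshold in \emph{(ii)} can be chosen independently of $L$. Above it, $\zeta=\infty$ almost surely and \eqref{eq:rho} holds without the restriction $t<\tau_L$. Thus $Y$ is SGUUB in mean square, and $T=\infty$ is allowed in \eqref{eq:reg}.
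\end{thm}

\begin{proof}
Write $r=\|\tilde\rho\|$.

(i) Put $p=r\|\Phi\|$. Since $\Psi$ is a positive multiple of $\Phi$, equation \eqref{eq:key} gives
\begin{equation}
p\ge2e,\qquad e\,\Phi^\top\Psi=\tfrac12(\tilde\rho^\top\Psi)\|\Phi\|^2\ge p^2/8. \label{eq:p}
\end{equation}
By Lemma \ref{lem:gen} and \eqref{eq:der}, and then by \eqref{eq:size} and $e\le p/2$,
\[
\LL(e^2)+e\Phi^\top u\le\nu\big(\tfrac14\|\Phi\|^2+\tfrac34e+\tfrac12ep\big)\le2\nu p .
\]
Add the derivatives of the parameter terms of $V$, using \eqref{eq:b}--\eqref{eq:W}. The two terms $\pm e\Phi^\top\hat R\tilde b$ cancel. The terms containing $h$ sum to $-eh^\top(\hat\sigma+\tilde\sigma)=-eh^\top\sigma\le0$. By \eqref{eq:p},
\[
\LL V\le-\tfrac k8p^2+2\nu p+k_b\tilde b^\top\hat b+k_\sigma\tilde\sigma^\top\hat\sigma .
\]
Now $2\nu p\le kp^2/16+16\nu^2/k$ and $p^2\ge4e^2$. Also $2\tilde b^\top\hat b\le\|b\|^2-\|\tilde b\|^2$, and likewise for $\sigma$. Therefore
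\begin{equation}
\LL V\le-c_1V+\frac{16\nu^2}{k}+\frac{k_b\|b\|^2+k_\sigma\|\sigma\|^2}{2}. \label{eq:LV}
\end{equation}
Apply Lemma \ref{lem:stop} with $\tau=\tau_L$ and let $L\to\infty$.

(ii) Replace $B$ and $S_L$ in \eqref{eq:path} by their maxima over $\Lambda$, and set
\[
C=\frac B2+\frac{\bar\sigma}4,\qquad K_L=S_L\sup_{0<r\le L}\frac{\|\Psi\|}{r}.
\]
The supremum is finite because $\Psi$ is smooth and vanishes at $\tilde\rho=0$. Before $\tau_L$, equation \eqref{eq:key} gives $\tilde\rho^\top u\ge(k/4-K_L)r^2-Br$. By It\^o's formula, \eqref{eq:id2}, \eqref{eq:id3} and $2r\le1+r^2$,
\begin{align*}
\LL(r^2)&\le(1+r^2)\big(-\tilde\rho^\top u+\tfrac14\bar\sigma(1+r^2)\big)\\
&\le(1+r^2)\big(C-(k/4-K_L-C)r^2\big)\\
&\le C-kr^2/8
\end{align*}
whenever $k\ge k_L:=8(K_L+2C)$. Lemma \ref{lem:stop} yields \eqref{eq:rho} and \eqref{eq:exit}.

For \eqref{eq:reg}, first choose $L$ so that \eqref{eq:exit} is at most $\delta/2$ at time $T$. For large $k$, Markov's inequality and \eqref{eq:rho} give $\Pb\{t<\tau_L,\ r>\delta/2\}\le\delta/2$ for $t\ge\delta$. For large $\gamma$, the remaining components of $Y_\gamma$ have norm at most $\delta/2$ before $\tau_L$, by \eqref{eq:path}.

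(iii) If $M=\I$, then $\lam=2$, and \eqref{eq:axis}, \eqref{eq:trace} give $\Phi=2\tilde\rho/(1+r^2)$ and $\Psi=\tilde\rho/4$. Hence $S_L$, $K_L$ and $k_L$ are bounded in $L$. Let $L\to\infty$ in \eqref{eq:exit}, \eqref{eq:rho} and \eqref{eq:path}, and use Markov's inequality as before.
\end{proof}

\begin{rem}
If the condition $\tilde\rho\in\R^3$ in \cite[Theorem 1]{source} is read as the assumption $\zeta=\infty$, then \eqref{eq:V} is \eqref{eq:source}. The constants differ: where we have $k/4$ and $16\bar\sigma^2/k$, the calculation in \cite{source} has $(2k_w-1)/(2\varepsilon)$ and $\varepsilon\bar\sigma^2/2$, and it needs $k_w>1/2$.
\end{rem}

\begin{rem}
Definition 1 of \cite{source} asks only for a first moment. If $M=\I$ and $\hat\sigma(0)$ has non-negative entries, this holds for all positive gains. Indeed, $\hat\sigma$ stays non-negative, so $\tilde\rho^\top D\Psi\ge0$. For $f=\sqrt{1+r^2}$, identities \eqref{eq:id2} and \eqref{eq:id3} give
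\[
\LL f=\tfrac f2\big(\tfrac\nu4-\tilde\rho^\top u\big)\le\tfrac f2\big(\tfrac{\bar\sigma}4+Br-\tfrac k4r^2\big)\le C'-f
\]
for some $C'>0$. By Lemma \ref{lem:stop}, $\zeta=\infty$ almost surely and $\E\|\tilde\rho(t)\|\le f(0)\exp(-t)+C'$.
\end{rem}

\begin{rem}
One can always arrange $M=\I$ by preprocessing the vectors as in the TRIAD method \cite{triad}. Orthonormalize two non-collinear vectors in each frame, append their cross product, and use unit weights. These operations commute with rotations, so the measurement model is preserved.
\end{rem}

\section{Counterexamples}\label{sec:ex}

The first example contradicts both assertions of \cite[Theorem 1]{source}. It also shows that Theorem \ref{thm:main}(iii) extends to no other reference matrix.

\begin{prop}\label{prop:escape}
Let $M\ne\I$, $\Q\equiv\I$ and $\Omega_m\equiv0$. For all positive gains and every initial state, $\Pb\{\zeta<\infty\}>0$. Moreover, for every $L$,
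\[
\lim_{t\to\infty}\Pb\{t<\zeta,\ \|Y(t)\|\le L\}=0 .
\]
\end{prop}

The proof is in Appendix B. The cause is the term $D\Psi$. Near a half-turn it can push the error outward with a stronger singularity than the one with which $\kappa\Psi$ pulls it back.

The second example shows that $Y_\gamma$ cannot be replaced by $Y$ in the infinite-horizon form of \eqref{eq:reg}, even when $M=\I$.

\begin{prop}
Let $b=0$ and $\Q(t)=\exp(-t)\I$, so that $\sigma=(1,1,1)^\top$. For every nonsingular $M$, all positive gains and every initial state,
\[
\lim_{t\to\infty}\Pb\{t<\zeta,\ \|\tilde\sigma(t)\|\le1\}=0 .
\]
\end{prop}
\begin{proof}
The derivation of \eqref{eq:LV} used only that $\sigma$ is a constant vector with non-negative entries. We may therefore replace it by $0$. For $V_0=e^2+(\|\hat b\|^2+\|\hat\sigma\|^2)/(2\gamma)$ this gives
\[
\LL V_0\le-c_1V_0+144\exp(-4t)/k .
\]
By Lemma \ref{lem:stop}, $\E[\|\hat\sigma(t)\|^2;t<\zeta]\to0$. But $\|\tilde\sigma\|\le1$ forces $\|\hat\sigma\|\ge\sqrt3-1$.
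\end{proof}

\section{Conclusion}\label{sec:con}

Up to the lifetime of the filter, the Lyapunov estimate of \cite{source} follows from the identity $\tilde\rho^\top\Phi=2e$ and a crude bound on the noise term. For a large correction gain the same identity controls the Rodrigues error, for all time when $M=\I$ and on finite horizons in general. When $M\ne\I$, no choice of gains excludes finite escape. The covariance estimate stays bounded while the Rodrigues error does, but it need not approach the covariance bound.

\section*{Appendix A}
\begin{center}\textbf{Proof of Lemma \ref{lem:geo}}\end{center}

Differentiation gives
\[
X_ve=-\tfrac14\Tr\{M\tilde R[v]_\times\},\qquad X_v^2e=-\tfrac14\Tr\{M\tilde R[v]_\times^2\}.
\]
Since $M$ is positive definite with trace $3$, every matrix $A$ satisfies $|\Tr\{MA\}|\le3\|A\|$. With \eqref{eq:id1}, this proves \eqref{eq:der} and $0\le e\le3/2$. Taylor's formula along $\tilde R\exp(t[v]_\times)$ then gives
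\[
0\le e+\tfrac12\Phi^\top v+\tfrac38\|v\|^2,
\]
and the choice $v=-\frac23\Phi$ proves \eqref{eq:size}.

Let $\tilde R$ have angle $\theta$ and axis $a$. By \eqref{eq:axis},
\[
2e=\sin^2(\theta/2)\,a^\top\bar Ma=\frac{\tilde\rho^\top\bar M\tilde\rho}{1+\|\tilde\rho\|^2}.
\]
At this rotation $X_a$ is differentiation in $\theta$, so
\[
\tilde\rho^\top\Phi=2\tan(\theta/2)\,\partial e/\partial\theta=2e .
\]
Finally, \eqref{eq:trace} gives $\tilde\rho^\top\Psi=\tilde\rho^\top\bar M\tilde\rho/(4\lam)\ge\|\tilde\rho\|^2/4$. \hfill$\square$

\section*{Appendix B}
\begin{center}\textbf{Proof of Proposition \ref{prop:escape}}\end{center}

At the half-turn $2aa^\top-\I$ one has $\Phi=a\times Ma$. Let $\mathcal N$ be the space of symmetric matrices $D$ for which the cubic form $a^\top D(a\times Ma)$ vanishes identically. Choose an eigenbasis of $M$ whose first eigenvalue is simple. The coefficients of $a_1^2a_2$, $a_1a_2^2$ and $a_1^2a_3$ force $D\in\mathcal N$ to be diagonal, and that of $a_1a_2a_3$ imposes one further condition. Hence $\dim\mathcal N=2$. If $D\notin\mathcal N$, the form is odd and nonzero, so it is negative at some unit vector $a$.

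\emph{Step 1: escape from an open set.} Fix $(\hat R_*,\hat b_*,\hat\sigma_*)$ with $D_*\notin\mathcal N$, and such a vector $a$. Use the unit quaternion $(\eta,q)=(1,\tilde\rho)/\sqrt{1+\|\tilde\rho\|^2}$, and regard
\[
z=(\eta,q,\hat R,\hat b,\hat\sigma),\qquad z_*=(0,a,\hat R_*,\hat b_*,\hat\sigma_*)
\]
as Euclidean vectors. On $(\eta,q)$ the operator $X_v$ acts as right quaternion multiplication by $v/2$. In particular, $X_v\eta=-\frac12q^\top v$. Also $\Psi=\Phi/(4\lam\eta^2)$ by \eqref{eq:trace}, and $q^\top\Psi=O(\eta^{-1})$ by \eqref{eq:key}.

Lemma \ref{lem:gen} and the filter equations now show that, near $z_*$, the process $z$ has drift $O(\eta^{-2})$ and bounded diffusion coefficients, and that
\[
\LL\eta=\frac{q^\top D\Phi}{8\lam\eta^2}+O(\eta^{-1}).
\]
For $F=\eta+\|z-z_*\|^2$ it follows that
\[
\lim_{z\to z_*}\eta^2\LL F=\frac{a^\top D_*(a\times Ma)}{8\lam}<0 .
\]
Choose $\delta>0$ so that $\LL F\le-1$ when $\eta>0$ and $\|z-z_*\|\le\delta$.

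Start in the open set $\mathcal O=\{\eta>0,\ F<\delta^2/2\}$, and let $\tau$ be the first time at which $\|z-z_*\|=\delta$. Stopping It\^o's formula at $t\wedge\tau\wedge\tau_L$ and letting $t,L\to\infty$ gives
\[
\E[\tau\wedge\zeta]\le F(0),\qquad \Pb\{\tau<\zeta\}\le F(0)/\delta^2 .
\]
So $\Pb\{\zeta<\infty\}\ge1/2$ from every point of $\mathcal O$. This set contains the state $(\tilde\rho,\hat R_*,\hat b_*,\hat\sigma_*)$ whenever $\tilde\rho$ is a sufficiently large positive multiple of $a$.

\emph{Step 2: reaching such a set.} We use the Stroock--Varadhan support theorem \cite{support} in the following local form, obtained by cutting off the coefficients. Write a diffusion with smooth coefficients in Stratonovich form, and replace $d\beta/dt$ by a piecewise continuous control. If the controlled trajectory exists on $[0,T]$, then with positive probability the diffusion stays in any prescribed uniform neighborhood of it.

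By \eqref{eq:id3}, $G\hat R$ is invertible, so a control can make $\tilde\rho$ follow any piecewise linear path. By traversing a segment quickly, it can move $\tilde\rho$ to any point while changing $(\hat R,\hat b,\hat\sigma)$ arbitrarily little. If $D\notin\mathcal N$, one such move reaches a set $\mathcal O$.

Suppose that $D\in\mathcal N$, and regard $\dot D$ as a function of $\tilde\rho$ with the other variables fixed. A commutator with a diagonal matrix has zero diagonal, so the diagonal of $\hat R^\top\dot D\hat R$ is $\gamma(eh-k_\sigma\hat\sigma)$. Lemma \ref{lem:geo} gives $\Phi=\bar M\tilde\rho+O(\|\tilde\rho\|^2)$, so $\Phi$ takes every direction by the inverse function theorem. The values of $eh$ therefore include $0$ and a positive multiple of each coordinate vector. Since $\dim\mathcal N=2$, some $\rho_1$ has $\dot D\notin\mathcal N$. Holding $\tilde\rho=\rho_1$ for a short fixed time takes $D$ out of $\mathcal N$. By continuity this remains true when the hold is preceded by a sufficiently quick move to $\rho_1$. A second move then reaches a set $\mathcal O$.

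\emph{Step 3: conclusion.} By Steps 1 and 2 and the Markov property, $\Pb\{\zeta<\infty\}>0$ from every initial state. Solutions of the cut-off equation depend continuously in probability on the initial state, so this probability is locally bounded away from zero. It is therefore at least some $\alpha_L>0$ on the compact set of states with $\|Y\|\le L$. The system is time-homogeneous, and the Markov property gives
\[
\alpha_L\,\Pb\{t<\zeta,\ \|Y(t)\|\le L\}\le\Pb\{t<\zeta<\infty\}.
\]
The right side tends to $0$ as $t\to\infty$. \hfill$\square$

\end{document}
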